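# The Cost of the Gradient Switching Test in Two-level Subspace Methods with Bounded Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-level subspace method of Chen, Wen and Yuan passes from the finest grid directly to a coarser grid on which the restricted gradient keeps a fixed fraction of the gradient norm. We show that this test rules out multigrid efficiency if the restrictions have norm at most one, the method is monotone, and all direct and inner steps are bounded by a fixed multiple of the gradient norm. The examples are the Poisson and Bratu problems on the unit square, with bilinear elements of size $h$ and zero initial point. With at most $k$ inner iterations per coarse correction, reducing the gradient norm by a factor of six takes $\Omega(h^{-c/\log 2k})$ outer iterations. This holds for every choice of levels and of a bounded number of augmenting directions. Without a cap, $\exp(\Omega(\sqrt{\log(1/h)}))$ gradient evaluations are needed. For the Poisson problem, with suitably scaled restrictions, a switching threshold at most $1/6$ and $k\ge\log^{21}(1/h)$, we give a level selection rule that respects the test and attains these work bounds up to the constants in the exponents.

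*Mathematics subject classification:* 65N55, 65K05, 90C60.

*Key words:* Multilevel optimization, Subspace technique, Switching condition, Lower complexity bound.

## 1. Introduction

Consider the variational problem

$$\min_{u\in H_0^1(\Omega)}\ \mathcal F(u)=\int_\Omega \Big(\tfrac12|\nabla u|^2+\lambda e^u-gu\Big),\qquad \Omega=(0,1)^2,\tag{1.1}$$

where $\lambda\ge0$, $g\in L^2(\Omega)$ and $g\not\equiv\lambda$. The last condition says that zero is not the solution. The case $\lambda=0$ is the Poisson problem. The case $\lambda=1$, $g=0$ is the Bratu problem, the first test problem of Chen, Wen and Yuan [1]. We discretize (1.1) on $N$ nested grids, the finest of size $h=2^{-N}$.

Multilevel optimization methods in the line of Nash [2] must decide when to use a coarse grid. The usual criterion, due to Gratton, Sartenaer and Toint [3], is

$$|R\nabla f|\ge\kappa|\nabla f|,\tag{1.2}$$

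where $R$ is a restriction. It is also used in line search methods [4], high-order methods [5] and Newton-type methods [6]. Recursive methods apply it between adjacent levels. In [1] it is applied between the finest level and all coarser ones, and the coarsest level reached is selected. Tsipinakis and Voigt [7] recently adopted a similar nonrecursive rule.

Following the subspace approach of Yuan and Stoer [8], the method of [1] augments the selected coarse space by the current point and gradient. It converges R-linearly on strongly convex problems [1, Theorem 3.2], and the proof needs only one gradient step on each coarse subproblem. The proved rate depends on $h$. Since every level is available to the method, one may hope that a better analysis gives a cost polylogarithmic in $1/h$, as for classical subspace correction [9] and its greedy variants [10]. Related results include a two-grid Fourier analysis of subspace acceleration [11] and lower bounds for single-level subspace methods on specially constructed functions [12]. We know of no earlier lower bound for the cost of (1.2) on a full grid hierarchy.

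In this paper, we show that no such analysis exists. We consider monotone methods that start from zero, use restrictions of norm at most one as in [1], and take direct and inner steps bounded by a multiple of the gradient norm. For fixed method parameters and large $N$, the results are as follows.

- With at most $k$ inner iterations per correction, every instance of (1.1) needs at least $\frac12 2^{cN/\log 2k}$ outer iterations to reduce the gradient norm by a factor of six (Theorem 3.1).
- With any inner stopping rule, it needs $\Omega(2^{c\sqrt N})$ gradient evaluations (Corollary 3.1).
- For the Poisson problem with restrictions $P_j^\top/2$, $\kappa\le1/6$ and $N^{21}\le k\le\infty$, the least possible number of evaluations is $2^{\Theta(\sqrt N+N/\log k)}$ (Theorem 4.1).

It is classical that low-order interpolation creates high-frequency residuals [13, 14]. Our observation is that (1.2) turns this into a recursion. The kinks left by a coarse correction must be smoothed before the test can pass again. Smoothing them quickly takes corrections on intermediate levels, and these need the same smoothing both before and after them. The resulting count resembles the one in Bennett's reversible simulation [15]. The main task is to prove that no choice of levels or directions avoids this recursion.

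The rest of the paper has four parts. Section 2 describes the class of methods. Section 3 proves the lower bounds, and Section 4 proves the upper bound. Section 5 records the limits of the results.

## 2. A Class of Two-level Subspace Methods

### 2.1. Problem statement and notations

We use the Galerkin setting of [1, Section 2.1]. Let $\mathcal V_j\subset H_0^1(\Omega)$ be the space of continuous bilinear elements on the uniform grid of size $2^{-j}$, with nodal basis $\Phi_j$. In particular, $\mathcal V_0=\{0\}$. Let $P_j$ be the nine-point prolongation from level $j-1$ to level $j$, and put $P_{j,N}=P_N\cdots P_{j+1}$ and $P_{N,N}=I$. The discrete objective is $f(x)=\mathcal F(\Phi_Nx)$, with minimizer $x^*$.

The Euclidean norm is $|\cdot|$. The $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $Q_j$ is the $L^2$ projection onto $\mathcal V_j$. Define $A$ on $\mathcal V_N$ by $\langle A\phi,\chi\rangle=\langle\nabla\phi,\nabla\chi\rangle$, and put $\|\phi\|_*=\langle\phi,A^{-1}\phi\rangle^{1/2}$. The discretized gradient, or residual, at $u=\Phi_Nx$ is

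$$r=Au+Q_N(\lambda e^u-g).$$

For an iterate $x_t$ we write $u_t$ and $r_t$. Logarithms are to base two. Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $N$" depend only on $\lambda$ and $g$.

### 2.2. Switching condition

The following is Assumption 2.1 of [1].

**Assumption 2.1.** *The restrictions are $R_j=P_j^\top/\sigma_j$ with $\sigma_j>0$, and their spectral norms are at most one.*

The spectral norm of $P_j$ is at most two, so $\sigma_j=2$ is allowed. For $\kappa\in(0,1]$, level $j<N$ passes the test at $x$ if

$$|R_{j+1}\cdots R_N\nabla f(x)|\ge\kappa|\nabla f(x)|.\tag{2.1}$$

We regard (2.1) only as a necessary condition for using level $j$, and we omit the additional absolute tolerance of [1]. Both conventions enlarge the class of methods.

### 2.3. Admissible runs

Fix $\beta\ge1$ and integers $k,p\ge1$. A run is *admissible* if it has the following form.

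> **Algorithm 2.1.** Two-level subspace framework with bounded steps
>
> Set $x_0=0$. For $t=0,1,\dots$, perform one of the following.
>
> **Direct step.** Set $j_t=N$. Choose $x_{t+1}$ with $|x_{t+1}-x_t|\le\beta|\nabla f(x_t)|$ and $f(x_{t+1})\le f(x_t)$.
>
> **Coarse subspace correction.**
> 1. Choose a level $1\le j_t<N$ that passes (2.1) at $x_t$.
> 2. Choose a matrix $Z$ with at most $p$ columns, each of norm at most one. Put $\tilde P=[P_{j_t,N},Z]$ and $\tilde f(y)=f(x_t+\tilde Py)$.
> 3. From $y_0=0$, take $1\le k_t\le k$ inner iterations with $|y_{i+1}-y_i|\le\beta|\nabla\tilde f(y_i)|$ and $\tilde f(y_{i+1})\le\tilde f(0)$.
> 4. Set $x_{t+1}=x_t+\tilde Py_{k_t}$.

All choices may use complete knowledge of the problem. The *work* is the number of direct steps plus the number of inner iterations. Each of these corresponds to one evaluation of $\nabla f$, since $\nabla\tilde f=\tilde P^\top\nabla f$. We write $k=\infty$ when there is no cap.

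Algorithm 2.2 of [1] has $p=2$. It is admissible when its direct steps satisfy [1, (2.19)] with backtracking and its subproblems are treated by a method with bounded steps. Gradient steps with safeguarded Barzilai–Borwein lengths and backtracking are an example. Larger $p$ covers the historical directions proposed in [1, Section 5].

We consider the two targets

$$|\nabla f(x_T)|\le\tfrac16|\nabla f(x_0)|,\qquad\qquad f(x_T)-f(x^*)\le h^2.\tag{2.2}$$

## 3. Lower Bound Analysis

Throughout this section, Assumption 2.1 holds and the run is admissible.

### 3.1. Norms and properties for functions of all levels

The mass matrix of level $j$ has its eigenvalues in $[4^{-j}/9,4^{-j}]$. Hence

$$\|\Phi_jy\|\le2^{-j}|y|,\qquad \tfrac13 2^{-j}\|Q_jr\|\le|P_{j,N}^\top\nabla f|\le2^{-j}\|Q_jr\|.\tag{3.1}$$

We also have the inverse inequality

$$\|\nabla v\|^2\le24\cdot4^j\|v\|^2,\qquad v\in\mathcal V_j.\tag{3.2}$$

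For an integer $\mu\ge0$, put $S_\mu=(I+4^{-\mu}A)^{-1}$. We use two norms on $\mathcal V_N$ that discount frequencies above $2^\mu$:

$$|\phi|_\mu=\|S_\mu\phi\|,\qquad \|\phi\|_\mu=\langle\phi,S_\mu\phi\rangle^{1/2}=\max_{0\ne\chi\in\mathcal V_N}\frac{\langle\phi,\chi\rangle}{(\|\chi\|^2+4^{-\mu}\|\nabla\chi\|^2)^{1/2}}.$$

For $i\ge\mu$, the spectral theorem and the Cauchy–Schwarz inequality give

$$\begin{gathered}|\phi|_\mu\le\|\phi\|_\mu\le\|\phi\|,\qquad \|\phi\|_\mu^2\le|\phi|_\mu\|\phi\|,\\ |\phi|_\mu\le|\phi|_i\le4^{i-\mu}|\phi|_\mu,\qquad |A\phi|_\mu\le4^\mu\|\phi\|.\end{gathered}\tag{3.3}$$

Testing with $\chi=Q_j\phi$ and using (3.2), we obtain

$$\|Q_j\phi\|\le5\cdot2^j\|\phi\|_*,\qquad \|Q_j\phi\|\le5\cdot2^{j-\mu}\|\phi\|_\mu\quad(\mu\le j).\tag{3.4}$$

The first lemma handles the nonlinear term and limits the growth of the residual in a descent step.

**Lemma 3.1.** *Let $u,u'\in\mathcal V_N$ have residuals $r,r'$ and function values at most $\mathcal F(0)$. Put $d=u'-u$. Then $r'-r=Ad+Ed$, where $E$ is a linear operator with*

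$$|\langle E\phi,\chi\rangle|\le C\|\phi\|\|\nabla\chi\|,\qquad\|E\phi\|\le C\|\nabla\phi\|,\qquad\|E\phi\|_\mu\le C2^\mu\|\phi\|.\tag{3.5}$$

*If also $\mathcal F(u')\le\mathcal F(u)$, then*

$$2\langle r,d\rangle+\|\nabla d\|^2\le0,\qquad \|r'\|_\mu\le\|r\|_\mu+C4^\mu\|d\|.\tag{3.6}$$

*Proof.* The level set is bounded in $H_0^1(\Omega)$. By Trudinger's inequality [16], $e^u$ and $e^{u'}$ are therefore bounded in $L^4$. Thus $\lambda(e^{u'}-e^u)=\xi d$ with $\|\xi\|_{L^4}\le C$. Put $E\phi=Q_N(\xi\phi)$. Hölder's inequality and the embedding $H_0^1\subset L^4$ give the first bound in (3.5). The other two follow by symmetry and duality.

Convexity of $e^u$ gives the first inequality in (3.6). Since $4^{-\mu}AS_\mu=I-S_\mu$,

$$\begin{aligned}\|r+Ad\|_\mu^2&=\|r\|_\mu^2+4^\mu\big(2\langle r,d\rangle+\|\nabla d\|^2\big)-4^\mu\big(2\langle S_\mu r,d\rangle+\langle Ad,S_\mu d\rangle\big)\\&\le\|r\|_\mu^2+2\cdot4^\mu\|r\|_\mu\|d\|.\end{aligned}$$

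Taking square roots and adding $\|Ed\|_\mu$ proves the second. □

For $v\in\mathcal V_j$, let $[v]^2$ be the integral, over all interior grid lines of level $j$, of the squared jump of the normal derivative of $v$. These kinks become more visible on each finer scale.

**Lemma 3.2.** *For $v\in\mathcal V_j$ and $j<i\le N$,*

$$\|Av\|_j\le C2^{j/2}[v],\qquad |Av|_i\ge\tfrac19 2^{i/2}[v].$$

*Proof.* The function $v$ is harmonic in each cell of level $j$. Integrating by parts and using the scaled trace inequality in each cell gives

$$|\langle Av,\chi\rangle|\le C[v]\,2^{j/2}(\|\chi\|^2+4^{-j}\|\nabla\chi\|^2)^{1/2}.$$

This is the first bound.

Extend functions by odd reflection across $\partial\Omega$. Let $\delta_1^2,\delta_2^2$ be the centered second differences with step $\tau=2^{-i}$ in the two coordinate directions. A kink of size $J$ contributes a hat of height $J\tau$ and half-width $\tau$. Hats from parallel grid lines do not overlap, so

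$$\|\delta_1^2v\|^2+\|\delta_2^2v\|^2=\tfrac23\tau^3[v]^2.$$

The interpolants of $\sin(m\pi x)\sin(n\pi y)$, $1\le m,n<2^N$, form an orthogonal eigenbasis of $A$. Their eigenvalues satisfy $\alpha_{mn}\ge\pi^2(m^2+n^2)$. Since $\tau$ is a multiple of $h$, they are also eigenfunctions of $\delta_1^2$, with eigenvalues of modulus

$$4\sin^2(m\pi\tau/2)\le\min\{4,\tau^2\alpha_{mn}\}\le\frac{5\tau^2\alpha_{mn}}{1+\tau^2\alpha_{mn}}.$$

The same bound holds for $\delta_2^2$. Hence $\frac23\tau^3[v]^2\le50\tau^4|Av|_i^2$, which gives the second bound. □

### 3.2. Some properties of admissible steps

**Lemma 3.3.** *Let $j=j_t$ and $K=C(\beta kp)^3$. Then $\|Q_jr_t\|\ge\frac\kappa3\|r_t\|$, and $u_{t+1}-u_t=v+w$ with*

$$v\in\mathcal V_j,\qquad\|v\|\le K4^{-j}\|r_t\|,\qquad\|w\|\le K2^{-j-N}\|r_t\|.$$

*Proof.* For a direct step, take $w=0$ and use (3.1).

For a coarse step, let $M$ be the finest mass matrix and let $Q_jr_t=\Phi_Nz$. Then $P_{j,N}^\top\nabla f(x_t)=P_{j,N}^\top Mz$. By (3.1), (2.1) and Assumption 2.1,

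$$\tfrac\kappa3h\|r_t\|\le|R_{j+1}\cdots R_NMz|\le|Mz|\le h\|Q_jr_t\|.$$

Split $d(y)=\Phi_N\tilde Py=v(y)+w(y)$ according to the two blocks of $\tilde P$. By (3.1) and (3.2),

$$\|v(y)\|\le2^{-j}|y|,\qquad\|w(y)\|\le\sqrt p\,2^{-N}|y|,\qquad\|\nabla d(y)\|\le10\sqrt p\,|y|.$$

Put $G=2^{-j}\|r_t\|$. Since $\tilde f(y_i)\le\tilde f(0)$, (3.6) gives $\|\nabla d(y_i)\|^2\le4\sqrt p\,G|y_i|$. Moreover, $\nabla\tilde f(y_i)^\top y=\langle r_t+(A+E)d(y_i),d(y)\rangle$. Therefore

$$|\nabla\tilde f(y_i)|\le Cp\big(G+\sqrt{G|y_i|}\big).$$

The step bound now yields $\sqrt{|y_{i+1}|}\le\sqrt{|y_i|}+C\beta p\sqrt G$. Thus $|y_{k_t}|\le C(\beta kp)^2G$, and the lemma follows. □

Let $\Lambda\ge32$ be the least power of two above $C_0(\beta kp)^3/\kappa$, where $C_0=C_0(\lambda,g)$ is sufficiently large. The next lemma contains all that the counting argument needs to know about a run.

**Lemma 3.4.** *Let $j=j_t$. For $0\le\mu\le j$,*

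$$\|r_t\|\le\Lambda2^{j-\mu}\|r_t\|_\mu,\tag{3.7}$$

$$\max\big\{|r_{t+1}-r_t|_\mu,\ \|r_{t+1}\|_\mu-\|r_t\|_\mu\big\}\le\Lambda4^{\mu-j}\|r_t\|.\tag{3.8}$$

*For $j<i\le(N+j)/2$,*

$$|r_{t+1}|_i\ge\Lambda^{-1}2^{(i-j)/2}|r_{t+1}-r_t|_j-\Lambda\|r_t\|.\tag{3.9}$$

*Proof.* Inequality (3.7) follows from Lemma 3.3 and (3.4). By Lemma 3.1 and (3.3), both quantities in (3.8) are at most $C4^\mu\|v+w\|$, and $\|v+w\|\le2K4^{-j}\|r_t\|$.

For (3.9), write $r_{t+1}-r_t=Av+Ev+(A+E)w$. Poincaré's inequality gives $\|\nabla v\|^2=\langle Av,v\rangle\le C\|Av\|_j\|\nabla v\|$, so $\|Ev\|\le C\|Av\|_j$. By Lemma 3.2,

$$|r_{t+1}-r_t|_j\le C2^{j/2}[v]+C4^j\|w\|,$$

$$|r_{t+1}|_i\ge\tfrac192^{i/2}[v]-\|r_t\|-\|Ev\|-C4^i\|w\|.$$

Eliminate $[v]$ and use $2^{(i-j)/2}4^j\le4^i$. Finally, $\|Ev\|\le C2^j\|v\|\le CK\|r_t\|$, and $4^i\|w\|\le K\|r_t\|$ because $2i\le N+j$. □

### 3.3. A splitting argument

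Let $\mu\ge0$ be an integer and let $X\ge\Lambda$ be a power of two. An interval $[a,b]$ of iteration indices is a *$(\mu,X)$-interval* if $j_s\ge\mu$ for $a\le s<b$ and

$$|r_b-r_a|_\mu\ge X^{-1}\max\{\|r_a\|,\|r_b\|\}>0.$$

In such an interval, the run changes the residual visibly on the scale $2^{-\mu}$ without using a coarser level. Intervals are called *non-overlapping* if they share at most an endpoint. Put $B=21\cdot8400$.

**Lemma 3.5.** *Let $[a,b]$ be a $(\mu,X)$-interval with $N-\mu\ge B\log X$. Then at least one of the following holds.*

(i) *It contains two non-overlapping intervals, each a $(\mu',\Lambda^{179})$-interval for some $\mu'\le\mu+B\log X$.*

(ii) *For some power of two $X'\ge X$, it contains more than $(X')^{1/12}$ non-overlapping $(\mu,X')$-intervals.*

*Proof.* Suppose that (ii) fails. Inequalities (3.7)–(3.9) and the definition above are homogeneous in the residuals, so we may rescale them to have

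$$\max\Big\{\|r_a\|,\ \|r_b\|,\ \max_{a\le s\le b}\|r_s\|_\mu\Big\}=1.$$

Write $\ell_s=j_s-\mu\ge0$. Let $\psi_s$ be any of the sequences

$$\|r_s\|_\mu,\qquad|r_s-r_a|_\mu,\qquad-4^{\mu-i}|r_s|_i\quad(i\ge\mu\text{ fixed}).$$

By (3.3), each satisfies $|\psi_s-\psi_{s'}|\le\|r_s-r_{s'}\|_\mu$. For $a\le s<b$, (3.7) gives $\|r_s\|\le X2^{\ell_s}$, and (3.8) then gives $\psi_{s+1}-\psi_s\le X^22^{-\ell_s}$. Hence

$$\psi_{s+1}-\psi_s\ge\delta>0\quad\Longrightarrow\quad2^{\ell_s}\le X^2/\delta,\quad\|r_s\|\le X^3/\delta.\tag{3.10}$$

*Step 1: every upward crossing contains a long jump.* Let $I$ be a closed real interval whose length $\eta\le1/X$ is an integer power of two. Suppose $\psi_{a'}\le\min I$ and $\psi_{b'}\ge\max I$, where $a\le a'<b'\le b$. For $a'\le s<b'$ put $I_s=I\cap[\psi_s,\psi_{s+1}]$, which is empty if $\psi_{s+1}<\psi_s$. These intervals cover $I$. We claim that one of them has length at least $\eta^4$.

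Suppose not. Group the intervals of positive length by their lengths in $[\delta,2\delta)$, where $\delta=\eta^42^{-n}$ and $n\ge1$. In each group take a maximal family whose left endpoints are at mutual distances at least $\delta$. If this family has $m_\delta$ members, the group covers a set of measure at most $4\delta m_\delta$. If $m_\delta\le2\delta^{-1/2}$ for every $\delta$, then

$$\eta\le8\sum_\delta\sqrt\delta<20\eta^2,$$

which is impossible since $\eta\le1/32$. So $m_\delta-1>\delta^{-1/2}$ for some $\delta$.

Order the indices of this family increasingly, and let $s<s'$ be consecutive ones. Then $|\psi_s-\psi_{s'}|\ge\delta$. By (3.10), $\rho=\max\{\|r_s\|,\|r_{s'}\|\}$ is at most $X^3/\delta$. By (3.3) and $\delta\le X^{-4}$,

$$\frac{|r_{s'}-r_s|_\mu}{\rho}\ge\frac{\delta^2}{2\rho^2}\ge\frac{\delta^4}{2X^6}\ge\delta^6.$$

This gives (ii) with $X'=\delta^{-6}$, a contradiction. The claim is proved.

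*Step 2: some $s\in[a,b]$ has $|r_s-r_a|_\mu\ge X^{-14}$.* If $\max\{\|r_a\|,\|r_b\|\}\ge X^{-4}$, take $s=b$. Otherwise the normalization forces $\psi_s=\|r_s\|_\mu$ to cross $[1-1/X,1]$ upwards. Step 1 and (3.10) give an index $s$ with $\psi_{s+1}\ge\frac12$ and $\|r_s\|\le X^7$. By (3.7) and (3.8), $\psi_{s+1}\le2X^2\psi_s$. Therefore

$$\|r_s-r_a\|_\mu\ge\tfrac14X^{-2}-X^{-4}\ge X^{-3},$$

and (3.3) gives $|r_s-r_a|_\mu\ge X^{-6}/(2X^7)\ge X^{-14}$.

*Step 3: one iteration creates large kinks.* Apply Step 1 to $\psi_s=|r_s-r_a|_\mu$ and $I=[0,X^{-14}]$. With (3.3) and (3.10), we obtain $t\in[a,b)$ such that

$$|r_{t+1}-r_t|_{j_t}\ge X^{-56},\qquad2^{\ell_t}\le X^{58},\qquad\|r_t\|\le X^{59}.$$

Let $Y\in\{X^{200},X^{8400}\}$ and $i=\mu+3\log Y$. Then $i>j_t$, and the hypothesis on $N-\mu$ gives $2i\le N+\mu\le N+j_t$. By (3.9),

$$|r_{t+1}|_i\ge Y^{3/2}X^{-86}-X^{60}\ge2Y.\tag{3.11}$$

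*Step 4: removing the kinks forces a large residual on a moderate level.* Let $b'\in(t,b]$ satisfy $\|r_{b'}\|\le\sqrt Y$. By (3.11), the sequence $\psi_s=-Y^{-6}|r_s|_i$ crosses $[-2Y^{-5},-Y^{-5}]$ upwards between $t+1$ and $b'$. Step 1 gives $s\in(t,b')$ with $\psi_s<-Y^{-5}$ and $\psi_{s+1}-\psi_s\ge Y^{-20}$. By (3.3) and (3.10),

$$Y\le\|r_s\|\le Y^{21},\qquad\ell_s\le21\log Y.\tag{3.12}$$

*Step 5: $[s,b']$ contains an interval of the kind required in* (i). Put $\Delta=88\log\Lambda$, so that $\Delta\le\log Y$. Set $s_0=s$. Let $s_{n+1}$ be the first index in $(s_n,b')$ whose level is below $j_{s_n}-\Delta$, or $b'$ if there is none. The construction ends at some $s_q=b'$. All levels are at least $\mu$, so $(q-1)\Delta\le\ell_s$. Thus $q\Delta\le22\log Y$, that is, $\Lambda^{2q}\le\sqrt Y$.

Since $\|r_{s_0}\|\ge Y$ and $\|r_{s_q}\|\le\sqrt Y$, there is a first $n$ with $\|r_{s_{n+1}}\|\le\Lambda^{-2}\|r_{s_n}\|$. Put $\rho=\|r_{s_n}\|>0$ and $j=j_{s_n}$. By (3.7), $\|r_{s_n}\|_j\ge\rho/\Lambda$. Hence $\|r_{s_{n+1}}-r_{s_n}\|_j\ge\rho/(2\Lambda)$.

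Let $\mu'=\max\{\mu,j-\Delta\}$. All levels in $[s_n,s_{n+1})$ are at least $\mu'$, and (3.3) gives

$$|r_{s_{n+1}}-r_{s_n}|_{\mu'}\ge4^{-\Delta}\frac{\rho}{8\Lambda^2}\ge\Lambda^{-179}\rho.$$

So $[s_n,s_{n+1}]$ is a $(\mu',\Lambda^{179})$-interval, and $\mu'\le j_s\le\mu+B\log X$.

*Step 6: conclusion.* Apply Steps 4 and 5 with $Y=X^{200}$ and $b'=b$. We get an index $s>t$ with $\|r_s\|\le X^{4200}$, and a suitable interval in $[s,b]$. Apply them again with $Y=X^{8400}$ and with this $s$ in the role of $b'$. We get a second suitable interval in $[t,s]$. Thus (i) holds. □

**Lemma 3.6.** *Let $\gamma=1/(179B\log\Lambda)$. Every $(\mu,X)$-interval $[a,b]$ satisfies*

$$b-a\ge2^{\gamma(N-\mu)}X^{-\gamma B}.$$

*Proof.* We use induction on $b-a$, for all $\mu$ and $X$ at once. If $N-\mu<B\log X$, the right side is below one. Otherwise Lemma 3.5 supplies at least two subintervals, each strictly shorter than $[a,b]$.

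In case (i), $\Lambda^{-179\gamma B}=\frac12$ gives

$$b-a\ge2\cdot2^{\gamma(N-\mu-B\log X)}\Lambda^{-179\gamma B}=2^{\gamma(N-\mu)}X^{-\gamma B}.$$

In case (ii), $\gamma B<1/12$ gives $b-a\ge(X')^{1/12-\gamma B}2^{\gamma(N-\mu)}\ge2^{\gamma(N-\mu)}$. □

### 3.4. Complexity

**Theorem 3.1.** *Consider (1.1) with $N$ large, and suppose Assumption 2.1 holds. If an admissible run with parameters $\beta,k,p,\kappa$ meets either target in (2.2) at iteration $T$, then*

$$T\ge\tfrac12h^{-\gamma},\qquad\text{where}\quad\gamma\ge\frac{c}{\log(2\beta kp/\kappa)}.$$

*The parameters may depend on $h$.*

*Proof.* Put $g_0=\lambda-g\ne0$, so that $r_0=Q_Ng_0$. The union of the spaces $\mathcal V_j$ is dense in $L^2$. Hence there are a nonzero $\chi$ in this union and an integer $\mu_0\ge0$, both independent of $N$, such that

$$\langle g_0,\chi\rangle\ge\tfrac34\|g_0\|\big(\|\chi\|^2+4^{-\mu_0}\|\nabla\chi\|^2\big)^{1/2}.$$

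For large $N$ we get $\|r_0\|_{\mu_0}\ge\frac34\|g_0\|$, while $\|r_0\|\le\|g_0\|$.

Under the first target, (3.1) gives $\|r_T\|\le\frac12\|g_0\|$. Under the second, strong convexity gives $\|\nabla(u_T-\Phi_Nx^*)\|^2\le2h^2$. Then $\|r_T\|_*\le Ch$ by Lemma 3.1. It follows that $\|r_T\|\le C$ by (3.4), and that $\|r_T\|_{\mu_0}\le2^{\mu_0}\|r_T\|_*\le\frac12\|g_0\|$ for large $N$.

In both cases $\|r_T-r_0\|_{\mu_0}\ge\frac14\|g_0\|$ and $\|r_T\|\le C$. By (3.3), $|r_T-r_0|_0\ge c$. Since $C_0$ is large, $[0,T]$ is a $(0,\Lambda)$-interval. Lemma 3.6 gives $T\ge2^{\gamma N-1/179}$. The bound on $\gamma$ follows from the definition of $\Lambda$. □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following hold.*

(a) *Even for $k=\infty$, the work $W$ needed to meet either target satisfies*

$$W\ge\frac{\kappa}{2\beta p}\,2^{c\sqrt N}.$$

(b) *If $k<\infty$ and $|x_t-x^*|\le h^{-\alpha}q^t$ for all $t$, with $\alpha\ge0$ and $0<q<1$, then $1-q\le C(1+\alpha)Nh^\gamma$.*

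*Proof.* Up to iteration $T$, the run is admissible with $k=W$, and $W\ge T$. Theorem 3.1 gives $\log(2W)\log(2\beta pW/\kappa)\ge cN$, which implies (a).

For (b), convexity, Lemma 3.1, (3.1) and (3.2) give $f(x_t)-f(x^*)\le C|x_t-x^*|^2$. The second target is therefore met within $C(1+\alpha)N/(1-q)$ iterations. Now apply Theorem 3.1. □

By (b), for fixed parameters and prefactors polynomial in $1/h$, the R-linear rate in [1, Theorem 3.2] must approach one like a power of $h$.

**Remark 3.1.** For $R_j=P_j^\top/4$, the scaling in the experiments of [1], a stronger bound is elementary. Condition (2.1) then forces $2^{-j}\le h/\kappa$. On the level set $\|r\|_*\le C$, so $|\nabla\tilde f|\le C\sqrt p$, and each unit of work moves $u$ by at most $C\beta ph/\kappa$ in $L^2$. Since $c\le|r_T-r_0|_0\le C\|u_T\|$, we get $W\ge c\kappa/(\beta ph)$. Theorem 3.1 shows that an obstruction remains when the restrictions are rescaled so that every level can be reached.

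## 4. A Matching Upper Bound

In this section $\lambda=0$, $R_j=P_j^\top/2$ and $\kappa\le1/6$.

### 4.1. A level selection rule

We use three standard estimates for $w\in\mathcal V_N$ and $0\le j\le N$ (see [9, 17]):

$$\|w-Q_jw\|\le C2^{-j}\|\nabla w\|,\qquad\|\nabla Q_jw\|\le C\|\nabla w\|,\qquad\min_{v\in\mathcal V_j}\|\nabla(w-v)\|\le C2^{-j}\|Aw\|.\tag{4.1}$$

The last follows from $H^2$ regularity on the square, since $w$ is the Ritz projection of the solution of $-\Delta U=Aw$.

A *relaxation on level $j$* is the update $u\leftarrow u-\omega_jQ_jr$ with $\omega_j=4^{-j}/24$. We call $\omega_j$ its *duration*. It maps $r$ to $(I-\omega_jAQ_j)r$, and by (3.2),

$$\|(I-\omega_jAQ_j)\phi\|_*^2\le\|\phi\|_*^2-\omega_j\|Q_j\phi\|^2.\tag{4.2}$$

Since $f(x)-f(x^*)=\frac12\|r\|_*^2$, a relaxation does not increase $f$. It changes the level-$j$ coefficients by at most $\frac9{24}|P_{j,N}^\top\nabla f|$. So it is an admissible direct step if $j=N$, and an admissible inner iteration otherwise.

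Fix an integer $1\le m\le N$ and put

$$\varepsilon=2^{-m},\quad D=\Big\lceil\frac N{3m}\Big\rceil,\quad i_\nu=\min\{3m\nu,N\},\quad\theta_\nu=\frac12+\frac\nu{2D},\quad\tau_\nu=\varepsilon^{6\nu-8}.$$

> **Algorithm 4.1.** Level selection on a sparse hierarchy
>
> Start from $u=0$. While $\|r\|>h$:
> 1. Find the least $\nu\in\{0,\dots,D\}$ with $\|Q_{i_\nu}r\|\ge\theta_\nu\|r\|$.
> 2. Put $j=\min\{3m\nu+m,N\}$ and perform $\tau_\nu/\omega_j$ relaxations on level $j$.

One pass through the loop is a *visit of depth $\nu$*. The index $\nu$ exists and is positive, because $Q_N=I$ on $\mathcal V_N$ and $Q_0=0$. The number $\tau_\nu/\omega_j$ is an integer between $24\cdot4^m$ and $24\cdot4^{5m}$.

A visit with $j=N$ is a sequence of direct steps. A visit with $j<N$ is one coarse correction. It passes (2.1), because (3.1) gives

$$|R_{j+1}\cdots R_N\nabla f|=2^{j-N}|P_{j,N}^\top\nabla f|\ge\tfrac h3\|Q_jr\|\ge\tfrac h6\|r\|\ge\tfrac16|\nabla f|.$$

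By (3.4) and (4.2), for large $N$ every visit starts with $h<\|r\|\le5\cdot2^N\|r_0\|_*\le4^N$. Hence the starting residual norms $\rho,\rho'$ of any two visits satisfy

$$\rho'/\rho\ge8^{-N}\ge\varepsilon^{9D}.\tag{4.3}$$

### 4.2. Complexity

**Lemma 4.1.** *Suppose $N$ is large and $2^m\ge C_1N^2$ with $C_1$ sufficiently large. For $1\le\nu\le D$, the following hold.*

(a) *Consecutive visits of depth greater than $\nu$ have total duration at most $\varepsilon^{-1}\tau_{\nu+1}$.*

(b) *Let a visit of depth $\nu'\le\nu$ start with residual norm $\rho$, and let the next visit of depth at most $\nu$ start with residual norm $\rho'$. Then $\rho'\le\varepsilon^{-3(\nu-\nu')-1}\rho$. If both visits have depth $\nu$, then $\rho'\le\varepsilon^{1/2}\rho$.*

*Proof.* We use downward induction on $\nu$. Statement (a) is empty for $\nu=D$. Assume (a) for $\nu$.

Let the first visit in (b) use level $j$ and change the residual from $r$ to $r^+$. Let $A_j$ be the restriction of $Q_jA$ to $\mathcal V_j$, and put

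$$z=Q_jr^+=(I-\omega_jA_j)^{\tau_{\nu'}/\omega_j}Q_jr.$$

Since $0\le\omega_jA_j\le I$,

$$\|z\|\le\rho,\qquad\|\nabla z\|\le\tau_{\nu'}^{-1/2}\rho=\varepsilon^{4-3\nu'}\rho.$$

The function $r^+-z$ is orthogonal to $\mathcal V_j$ and lies in $r-z+A\mathcal V_j$. So $A^{-1}(r^+-z)$ is the error of the Ritz projection of $A^{-1}(r-z)$ onto $\mathcal V_j$. It vanishes if $j=N$. By (4.1), in all cases $\|r^+-z\|_*\le C\varepsilon^{3\nu'+1}\rho$.

By (4.2) and (4.1), a later relaxation on level $l$ increases the $\|\cdot\|_*$ distance from the residual to $z$ by at most $\omega_l\|\nabla Q_lz\|\le C\omega_l\|\nabla z\|$. Thus (a) shows that the second visit starts with a residual $r'$ satisfying

$$\|r'-z\|_*\le C\big(\varepsilon^{3\nu'+1}+\varepsilon^{-1}\tau_{\nu+1}\varepsilon^{4-3\nu'}\big)\rho\le C\varepsilon^{3\nu'+1}\rho.$$

The selection rule and (3.4) give

$$\tfrac12\rho'\le\|Q_{i_\nu}r'\|\le\rho+C\varepsilon^{1-3(\nu-\nu')}\rho.$$

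This is the first assertion of (b). If both depths equal $\nu$, the selection inequality holds for $r'$ at $\nu$ and fails at $\nu-1$. Hence

$$\frac{\rho'}{2D}\le\|(Q_{i_\nu}-Q_{i_{\nu-1}})r'\|\le\|z-Q_{i_{\nu-1}}z\|+\|Q_{i_\nu}(r'-z)\|\le C\varepsilon\rho.$$

Since $D\le N$ and $C_1$ is large, $\rho'\le\varepsilon^{1/2}\rho$.

Finally, consider consecutive visits of depth at least $\nu$. By (b) and (4.3), at most $18D+1\le19D$ of them have depth $\nu$. By (a), their total duration is at most

$$19D\tau_\nu+20D\varepsilon^{-1}\tau_{\nu+1}\le39D\tau_\nu\le\varepsilon^{-1}\tau_\nu.$$

This is (a) for $\nu-1$. □

**Theorem 4.1.** *Let $\lambda=0$, $g\ne0$ and $R_j=P_j^\top/2$, and fix $\beta\ge1$, $p\ge1$ and $0<\kappa\le1/6$. For either target in (2.2), let $W_N(k)$ be the least work of an admissible run that meets it. For large $N$ and $N^{21}\le k\le\infty$,*

$$c\Big(\sqrt N+\frac N{\log k}\Big)\le\log W_N(k)\le C\Big(\sqrt N+\frac N{\log k}\Big).$$

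*Here the constants and the threshold for $N$ may also depend on $\beta,p,\kappa$.*

*Proof.* The lower bound combines Theorem 3.1 and Corollary 3.1(a). For the upper bound, run Algorithm 4.1 with

$$m=\min\big\{\lceil\sqrt N\rceil,\ \lfloor\tfrac1{10}\log(k/24)\rfloor\big\}.$$

Then $24\cdot4^{5m}\le k$, so the run is admissible. For large $N$ we have $2^m\ge C_1N^2$, so Lemma 4.1 applies.

Take any finite initial sequence of visits, and let $n_\nu$ be the number of those of depth $\nu$. Fix $\nu$ with $n_\nu\ge1$, put $n_{<}=\sum_{\nu'<\nu}n_{\nu'}$, and list the visits of depth at most $\nu$ in order. At least $n_\nu-1-n_<$ adjacent pairs in this list have both depths equal to $\nu$. At most $n_<$ pairs go from depth $\nu$ to a smaller depth. Multiplying the inequalities of Lemma 4.1(b) and using (4.3), we find

$$\tfrac12(n_\nu-1-n_<)\le9D+n_<+\sum_{\nu'<\nu}\big(3(\nu-\nu')+1\big)n_{\nu'}.$$

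Therefore $n_\nu\le19D+11\sum_{\nu'<\nu}(\nu-\nu')n_{\nu'}$. Since $11\sum_{l\ge1}l\,20^{-l}<2/3$, induction gives $n_\nu\le19D\cdot20^\nu$.

The algorithm thus stops, and its work is at most

$$20D\cdot20^D\cdot24\cdot4^{5m}\le2^{C(m+N/m)}.$$

This has the required order. At termination $\|r\|\le h$, which implies both targets for large $N$. □

**Remark 4.1.** The lower bounds need the normalization in Assumption 2.1. Take $R_j=P_j^\top$ instead, and always perform one relaxation on the level that maximizes $|P_{j,N}^\top\nabla f|$. This level satisfies (2.1) for every $\kappa\le1$. By (4.1) and (3.1),

$$\|r\|_*\le\sum_{j=1}^N\|(Q_j-Q_{j-1})r\|_*\le CN\max_j|P_{j,N}^\top\nabla f|.$$

By (4.2), each step multiplies $\|r\|_*^2$ by at most $1-c/N^2$. So $O(N^3)$ bounded steps with $k=1$ meet both targets. This is a greedy Schwarz method of the kind analyzed by Griebel and Oswald [10].

## 5. Conclusion and Future Work

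With restrictions of norm at most one and bounded descent steps, the switching test makes the two-level subspace method superpolylogarithmically expensive on every problem (1.1) started from zero. A fixed cap on the inner iterations makes the cost at least a power of $1/h$, and a bounded number of extra directions does not change this. For the Poisson problem in the setting of Section 4, the optimal cost without a cap is $\exp(\Theta(\sqrt{\log(1/h)}))$.

The bounds are asymptotic, and the constant $c$ obtained from Lemma 3.6 is very small. They do not contradict the V-cycle counts in [1, Table 4.1], which concern a few grids and do not count inner iterations. They do not cover unbounded step lengths, nested iteration [1, Algorithm 2.3], or recursive methods that test only between adjacent levels. The upper bound is proved for Algorithm 4.1, and we do not know whether the rule of [1] attains it. The sharp order for caps $k$ that grow more slowly than $N^{21}$ is also not settled here. Finally, the proof depends on the kinks of bilinear functions, so it is natural to ask whether a $C^1$ prolongation removes the obstruction.
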